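# Leveraging Orthogonality in Sparsified Mean Estimation: A Short Proof of the Optimal Rand-$k$-Spatial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that estimates the mean of $n$ vectors after seeing $k$ random coordinates of each. Jhunjhunwala, Mallick, Gadhikar, Kadhe and Joshi introduced unbiased estimators that divide each coordinate by a function $T(m)$ of the number $m$ of nodes reporting it. Their main theorem says that the best choice is $T(m)=1+\rho(m-1)$, where $\rho$ measures the correlation between the vectors. Their proof expresses the error through binomial sums and then minimizes a ratio of quadratic forms. We give a proof that needs neither step. The claimed optimum has the same expected inner product with every estimator in the family, so the theorem follows from Pythagoras' identity. The argument also yields the minimum error and the exact excess error of every competitor. We include short proofs of the other three theorems of their paper.

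## 1 Introduction

Distributed algorithms such as federated training and power iteration repeatedly average vectors held by different nodes. When bandwidth is scarce, a common remedy is Rand-$k$ sparsification, in which each node reports only $k$ random coordinates out of $d$. The standard decoder multiplies every reported value by $d/k$.

Jhunjhunwala et al. [1] observed that the server can do better when the vectors are correlated. Their Rand-$k$-Spatial estimators let the multiplier of a coordinate depend on how many nodes reported it. The central result, Theorem 2 of [1], identifies the best such multiplier for every data set.

The answer involves neither the sampling rate nor any binomial coefficient, apart from a normalizing constant. The original proof carries both through a calculation until they cancel. The aim of this work is a proof in which they do not enter.

### 1.1 Main Contributions

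We compare each estimator directly with the claimed optimum. Theorems 1–4 are numbered as in [1], and no result of that paper is assumed.

1. *Spatial Correlation:* In Section 3 we obtain the optimal weights (Theorem 2) for all data sets and all $k$ from one inner product. The error formula (Theorem 1) is no longer a prerequisite, although we recover it as well. For Gaussian data, the same idea shows that nonlinear unbiased decoders do no better (Proposition 1).
2. *Temporal Correlation:* In Section 4 we treat the remaining two theorems, independently of Section 3. A one-step induction gives the convergence guarantee (Theorem 4) and improves the constant in its step-size condition from $8$ to $6$.

### 1.2 Related Work

The closest work is [1], to which the estimators and the original statements of Theorems 1–4 are due. Later papers extend the estimators to random projections [2], adapt them to covariance estimation [3], and develop other correlation-aware compressors [4]. We know of no earlier simplification of the proof of Theorem 2.

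Our tools come from three classical sources. (i) Unbiased estimation: an unbiased estimator has least variance if it is uncorrelated with every unbiased estimator of zero [5, 6]. Our contribution is to notice that this criterion can be checked here without evaluating any probability. (ii) Survey sampling: the factor $1+\rho(m-1)$ is the design effect of cluster sampling [7]. Optimal design-unbiased estimation of random populations is studied in [8] for independent units, and in [9] for correlated units, linear estimators and fixed sample size. Proposition 1 is a result of this type. (iii) Variance reduction: contracting the iterate error and the memory error together, as we do for Theorem 4, is standard [10, 11].

## 2 Problem Formulation

**System Model and Notation.** There are $n\ge2$ nodes holding fixed vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, with mean $\bar{\mathbf x}$. Put
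$$
R_1=\sum_i\|\mathbf x_i\|^2,\qquad R_2=\sum_{i\ne l}\langle\mathbf x_i,\mathbf x_l\rangle,\qquad \rho=\frac{R_2}{(n-1)R_1},
$$
where the second sum runs over ordered pairs. We assume $R_1>0$ whenever we divide by it.

**Rand-$k$ Sparsification.** Let $1\le k\le d$ and $p=k/d$. Each node independently picks a uniformly random set of $k$ coordinates and reports their positions and values. Let $\xi_{ij}\in\{0,1\}$ indicate that node $i$ reports coordinate $j$, and let $M_j=\sum_i\xi_{ij}$. For each $j$, the variables $\xi_{1j},\dots,\xi_{nj}$ are independent Bernoulli$(p)$.

**Estimation Error Metric.** The error of an estimate $\hat{\mathbf x}$ is $\mathrm{MSE}(\hat{\mathbf x})=\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2$. Unless stated otherwise, only the reported positions are random.

## 3 Optimizing Random-$k$ by Leveraging Orthogonality

**The Rand-$k$-Spatial family of estimators.** A member of the family has the form
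$$
\hat x_j=\frac1n\sum_{i=1}^nW_{ij}x_{ij},\qquad W_{ij}=\xi_{ij}\,g(M_j),\qquad \mathbb E[W_{ij}]=1, \tag{1}
$$
for a real function $g$. Thus all nodes that report a coordinate receive the same weight. In [1] this function is written as $g(m)=\bar\beta/T(m)$ for $m\ge1$. The condition $\mathbb E[W_{ij}]=1$ then reads
$$
\frac1{\bar\beta}=\sum_{m=1}^n\binom{n-1}{m-1}\frac{p^m(1-p)^{n-m}}{T(m)}. \tag{2}
$$
This is the normalizer written out in the proof of Theorem 2 in [1]. The conditioning denoted there by $M_j\ge1$ must be read as $\xi_{ij}=1$, since the literal reading does not give an unbiased estimator in general.

The law of the weights is the same for every coordinate, so we drop $j$ inside expectations. The following lemma uses only the symmetry between nodes. All proofs are in Appendix A.

**Lemma 1 (Rand-$k$-Spatial Moments).** *Every member of the family is unbiased. If two members $\hat{\mathbf x},\hat{\mathbf x}'$ with weights $W,W'$ decode the same messages, then for each $l\in\{2,\dots,n\}$,*
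$$
n^2\,\mathbb E\langle\hat{\mathbf x},\hat{\mathbf x}'\rangle=R_1\,\mathbb E[W_1W_1']+R_2\,\mathbb E[W_1W_l']. \tag{3}
$$

Taking $\hat{\mathbf x}'=\hat{\mathbf x}$ gives the error formula of [1]. We record it for completeness and do not use it afterwards.

**Theorem 1 (Rand-$k$-Spatial Estimation Error).** *The member with $g=\bar\beta/T$ satisfies*
$$
\mathrm{MSE}(\hat{\mathbf x})=\frac1{n^2}\Big(\frac dk-1\Big)R_1+\frac1{n^2}(c_1R_1-c_2R_2),
$$
*where*
$$
c_1=\bar\beta^2\sum_{m=1}^n\binom{n-1}{m-1}\frac{p^m(1-p)^{n-m}}{T(m)^2}-\frac dk,\qquad
c_2=1-\bar\beta^2\sum_{m=2}^n\binom{n-2}{m-2}\frac{p^m(1-p)^{n-m}}{T(m)^2}.
$$

**Identifying the best estimator.** Taking $\hat{\mathbf x}'$ to be the claimed optimum gives the main theorem. Its first sentence is the statement of [1], and identities (5) and (6) are by-products of our proof.

**Theorem 2 (Rand-$k$-Spatial Minimum MSE).** *Every data set has $-1\le R_2/R_1\le n-1$, and the least MSE in the family is attained by the estimator $\hat{\mathbf x}^*$ corresponding to*
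$$
T^*(m)=1+\frac{R_2}{R_1}\,\frac{m-1}{n-1}=1+\rho(m-1),\qquad m=1,\dots,n. \tag{4}
$$
*More precisely, every member $\hat{\mathbf x}$ satisfies*
$$
\mathrm{MSE}(\hat{\mathbf x})=\mathrm{MSE}(\hat{\mathbf x}^*)+\mathbb E\|\hat{\mathbf x}-\hat{\mathbf x}^*\|^2, \tag{5}
$$
*and, writing $\beta^*$ for the normalizer of $T^*$,*
$$
\mathrm{MSE}(\hat{\mathbf x}^*)=\frac{(\beta^*-1)R_1-R_2}{n^2}. \tag{6}
$$

If $R_2>-R_1$, then $T^*$ is positive and $g^*=\beta^*/T^*$ is well defined. If $R_2=-R_1$, then $T^*(n)=0$, and we take the limiting values $\beta^*=0$ and $g^*(m)=p^{-n}\mathbf 1\{m=n\}$. This choice satisfies (1). It outputs $\mathbf 0=\bar{\mathbf x}$ on such data, which agrees with the convention in [1]. In either case,
$$
T^*(m)\,g^*(m)=\beta^*\qquad\text{for } m=1,\dots,n. \tag{7}
$$

Formula (6) is explicit in the two cases highlighted in [1].

1. **Rand-$k$ ($\rho=0$).** Here $T^*=1$ and $\beta^*=d/k$, so the error is the familiar $(d/k-1)R_1/n^2$.
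2. **Rand-$k$-Spatial(Max) ($\rho=1$).** Here all vectors are equal, $T^*(m)=m$ and $\beta^*=n/(1-(1-p)^n)$. The error is $\|\bar{\mathbf x}\|^2(1-p)^n/(1-(1-p)^n)$.

**Comparison with the Original Proof:** The argument in [1] first proves Theorem 1 and then distinguishes three cases. In the main case it writes the objective as a ratio of quadratic forms and factors the diagonal matrix using a binomial identity. It then changes variables by a matrix square root, normalizes by scale invariance, and optimizes over the unit sphere.

Our proof replaces all of this with one observation. Whenever node 1 reports a coordinate,
$$
W_1^*+\rho\sum_{l\ge2}W_l^*=\big(1+\rho(M-1)\big)\,g^*(M),
$$
and (4) is the choice that makes this quantity constant. The distribution of $M$ plays no role, which explains why $T^*$ does not depend on $k/d$.

**Comparison with Nonlinear Decoders:** Since the argument never computes the error of a competitor, it can also handle competitors that have no error formula. The next statement illustrates this and is not needed for Theorem 2.

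**Proposition 1 (Optimality Among All Unbiased Decoders).** *Fix $\rho\in(-\frac1{n-1},1]$ and let $\hat{\mathbf x}^*$ use $T^*(m)=1+\rho(m-1)$. Let the data be jointly Gaussian and centered, independent across coordinates and independent of the reported positions, with $\mathbb E[x_{ij}^2]=1$ and $\mathbb E[x_{ij}x_{lj}]=\rho$ for $i\ne l$. Let $\hat{\mathbf x}$ be any measurable function of the messages that is unbiased on every fixed data set. Then (5) holds, with all expectations also taken over the data.*

## 4 Analyzing Random-$k$ with Temporal Correlations

**The Rand-$k$-Temporal estimator.** The second estimator of [1] uses a stored vector $\mathbf b_i$ for each node and outputs
$$
\hat x_j=\frac1n\sum_{i=1}^n\Big(b_{ij}+\frac{\xi_{ij}}p(x_{ij}-b_{ij})\Big). \tag{8}
$$

**Theorem 3 (Rand-$k$-Temporal Estimation Error).** *For any fixed $\mathbf b_1,\dots,\mathbf b_n$, the estimator (8) is unbiased and*
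$$
\mathrm{MSE}(\hat{\mathbf x})=\frac1{n^2}\Big(\frac dk-1\Big)\sum_i\|\mathbf x_i-\mathbf b_i\|^2 .
$$

**The Quadratic Case Study.** Let $F_i(\mathbf w)=\frac12\|\mathbf w-\mathbf e_i\|^2$ with $\mathbf e_i\in\mathbb R^d$. The average of these objectives is minimized at $\mathbf w^*=\frac1n\sum_i\mathbf e_i$. In round $t$, node $i$ sparsifies $\mathbf x_i^{(t)}=\nabla F_i(\mathbf w^{(t)})$ using fresh randomness. The server computes (8) and sets $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\eta\hat{\mathbf x}^{(t)}$. It then overwrites the reported coordinates of each $\mathbf b_i$ with the reported values. Initially $\mathbf b_i^{(0)}=\mathbf 0$.

**Theorem 4.** *Let $\alpha=\frac1n(\frac dk-1)$ and $0<\eta\le\min\{\frac1{1+6\alpha},\frac p2\}$. Then for all $t\ge0$,*
$$
\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2\le(1-\eta)^t\,G,\qquad G=\|\mathbf w^{(0)}-\mathbf w^*\|^2+\frac1n\sum_i\|\nabla F_i(\mathbf w^*)\|^2 .
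$$

The statement in [1] has $8\alpha$ in place of $6\alpha$, so every step size allowed there is allowed here.

## 5 Conclusion

The optimal Rand-$k$-Spatial estimator is orthogonal to its difference from every other member of the family. This follows from the symmetry between nodes and the fact that all reporting nodes receive equal weight. It proves the optimality theorem of [1] in full, with no error formula and no optimization problem.

## Appendix A: Proof of Theoretical Results

The complete proof of the main theorem consists of A.1 and A.3.

### A.1 Proof of Lemma 1

Unbiasedness follows from $\mathbb E[W_{ij}]=1$. Expanding (1) and summing over coordinates gives
$$
n^2\,\mathbb E\langle\hat{\mathbf x},\hat{\mathbf x}'\rangle=\sum_{i,l}\langle\mathbf x_i,\mathbf x_l\rangle\,\mathbb E[W_iW_l'].
$$
By symmetry between the nodes, $\mathbb E[W_iW_l']$ depends only on whether $i=l$. This is (3). ∎

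### A.2 Proof of Theorem 1

Apply (3) with $\hat{\mathbf x}'=\hat{\mathbf x}$ and subtract $n^2\|\bar{\mathbf x}\|^2=R_1+R_2$ to get
$$
n^2\,\mathrm{MSE}(\hat{\mathbf x})=(\mathbb E[W_1^2]-1)R_1+(\mathbb E[W_1W_2]-1)R_2 .
$$
The probability that $s$ specified nodes report a coordinate and $M=m$ is $\binom{n-s}{m-s}p^m(1-p)^{n-m}$. With $s=1$ and $s=2$, this gives $\mathbb E[W_1^2]=c_1+d/k$ and $\mathbb E[W_1W_2]=1-c_2$. ∎

### A.3 Proof of Theorem 2

The range of $R_2/R_1$ follows from
$$
R_1+R_2=\Big\|\sum_i\mathbf x_i\Big\|^2\ge0,\qquad (n-1)R_1-R_2=\sum_{i<l}\|\mathbf x_i-\mathbf x_l\|^2\ge0 .
$$

Let $\hat{\mathbf x}$ be any member of the family. Averaging (3) over $l=2,\dots,n$ gives
$$
n^2\,\mathbb E\langle\hat{\mathbf x},\hat{\mathbf x}^*\rangle
=R_1\,\mathbb E\Big[W_1\Big(W_1^*+\rho\sum_{l\ge2}W_l^*\Big)\Big]
=R_1\,\mathbb E\big[W_1\,T^*(M)\,g^*(M)\big]
=\beta^*R_1. \tag{9}
$$
The second equality holds because $W_1=0$ unless node 1 reports the coordinate, in which case exactly $M-1$ other nodes do. The third uses (7) and $\mathbb E[W_1]=1$.

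The right side of (9) is the same for all members, including $\hat{\mathbf x}^*$. Hence $\mathbb E\langle\hat{\mathbf x}-\hat{\mathbf x}^*,\hat{\mathbf x}^*\rangle=0$. Unbiasedness also gives $\mathbb E\langle\hat{\mathbf x}-\hat{\mathbf x}^*,\bar{\mathbf x}\rangle=0$. Therefore
$$
\hat{\mathbf x}-\bar{\mathbf x}=(\hat{\mathbf x}^*-\bar{\mathbf x})+(\hat{\mathbf x}-\hat{\mathbf x}^*)
$$
is an orthogonal decomposition. This proves (5), and with it the optimality of $\hat{\mathbf x}^*$.

Finally, $\mathrm{MSE}(\hat{\mathbf x}^*)=\mathbb E\|\hat{\mathbf x}^*\|^2-\|\bar{\mathbf x}\|^2$, so (9) with $\hat{\mathbf x}=\hat{\mathbf x}^*$ gives (6). ∎

### A.4 Proof of Proposition 1

We may assume $\mathbb E\|\hat{\mathbf x}\|^2<\infty$, since otherwise both sides of (5) are infinite. Put $c=\beta^*/T^*(n)$ and condition on the reported positions.

A reported value $x_{ij}$ has covariance $T^*(M_j)g^*(M_j)/n=\beta^*/n$ with $\hat x_j^*$, and covariance $T^*(n)/n$ with $\bar x_j$. It is independent of the other coordinates. So the centered vector $\hat{\mathbf x}^*-c\bar{\mathbf x}$ is uncorrelated with all reported values. By joint Gaussianity it is independent of them, and hence of $\hat{\mathbf x}$. Removing the conditioning, we obtain
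$$
\mathbb E\langle\hat{\mathbf x},\hat{\mathbf x}^*\rangle=c\,\mathbb E\langle\hat{\mathbf x},\bar{\mathbf x}\rangle=c\,\mathbb E\|\bar{\mathbf x}\|^2,
$$
where the last step uses unbiasedness given the data. Neither inner product depends on the decoder, so $\hat{\mathbf x}-\hat{\mathbf x}^*$ is orthogonal to both $\hat{\mathbf x}^*$ and $\bar{\mathbf x}$. Identity (5) follows as in A.3. ∎

### A.5 Proof of Theorem 3

By (8),
$$
\hat x_j-\bar x_j=\frac1n\sum_i\Big(\frac{\xi_{ij}}p-1\Big)(x_{ij}-b_{ij}).
$$
For fixed $j$, the factors $\xi_{ij}/p-1$ are independent, with mean $0$ and variance $d/k-1$. Summing the variances over $i$ and $j$ proves the claim. ∎

### A.6 Proof of Theorem 4

Put
$$
a_t=\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2,\qquad y_t=\frac1n\sum_i\mathbb E\|\mathbf b_i^{(t)}-\nabla F_i(\mathbf w^*)\|^2 .
$$
Both $\bar{\mathbf x}^{(t)}$ and each $\mathbf x_i^{(t)}-\nabla F_i(\mathbf w^*)$ equal $\mathbf w^{(t)}-\mathbf w^*$. Applying Theorem 3 given the past, and then $\|\mathbf u-\mathbf v\|^2\le2\|\mathbf u\|^2+2\|\mathbf v\|^2$, we get
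$$
a_{t+1}\le(1-\eta)^2a_t+2\eta^2\alpha\,(a_t+y_t).
$$
Each stored entry is overwritten with probability $p$, independently of the past, so
$$
y_{t+1}=p\,a_t+(1-p)\,y_t .
$$

These two recursions also appear in [1], where they are unrolled into a sum over all earlier rounds. One step is enough. If $a_t\le C$ and $y_t\le2C$, the two conditions on $\eta$ give
$$
a_{t+1}\le\big(1-2\eta+(1+6\alpha)\eta^2\big)C\le(1-\eta)C,\qquad y_{t+1}\le(2-p)C\le2(1-\eta)C .
$$
Since $a_0+y_0=G$, we may start from $C=G$, and induction yields $a_t\le(1-\eta)^tG$. ∎
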